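# APPROXIMATING THE DISCOUNTED TRAVELING SALESMAN PROBLEM WITH THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the discounted Traveling Salesman Problem, the cost of the $n$th arc of a tour is multiplied by $\beta^{n-1}$. This is the problem that Feinberg's Markov decision formulation of the Traveling Salesman Problem solves for a given discount factor $\beta$. We study it for nonnegative, possibly asymmetric costs that satisfy the triangle inequality, and prove three results. (i) For every fixed rational $\beta\in\,]0,1[$ the problem is NP-hard but has a fully polynomial-time approximation scheme. (ii) The running time of the scheme has degree $O(1/(1-\beta))$ in $1/\epsilon$. Under the Exponential Time Hypothesis this order is optimal as $\beta\to1$. (iii) If $\beta$ is part of the input, and more generally for arbitrary nonincreasing nonnegative weights, a $\rho$-approximation for the directed $k$-stroll problem yields an $18\rho$-approximation. This gives a polylogarithmic ratio in polynomial time.

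*AMS subject classification.* Primary: 90C27. Secondary: 68W25, 90C40.

*Key words.* Discounting, asymmetric traveling salesman problem, approximation scheme, color coding, $k$-stroll.

**1. Introduction.** Filar and Krass (1994) represented Hamiltonian Cycles (HCs) by policies of a constrained Markov decision process. Feinberg (2000) gave such a representation with discounted rewards and derived mathematical programs for the Traveling Salesman Problem (TSP). The occupation measure of the $n$th arc of an HC is proportional to $\beta^{n-1}$, so these programs minimize the discounted cost of the tour; see (5.13) in that paper. There the discounted cost is a substitute for the total cost, and $\beta$ is taken close to 1. We ask how hard the substitute is in its own right, and we call it the Discounted TSP (DTSP).

The DTSP has a direct meaning. Suppose that each vertex other than the initial one independently holds a desired item with probability $1-\beta$, and that the traveler stops at the first success. Then the discounted cost is the expected distance traveled. Muralidharan and Mostofi (2019) studied search problems of this kind and proved NP-hardness with vertex-dependent probabilities. The DTSP is also a case of the time-dependent TSP of Picard and Queyranne (1978). The discounted problems of Blum et al. (2007) and of Griesbach, Hommelsheim and Klimm (2026) have different objectives.

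Unless P = NP, the ordinary TSP with the triangle inequality has no approximation scheme; see Papadimitriou and Yannakakis (1993). For symmetric costs, the doubling method of Blum et al. (1994) gives a constant ratio for all nonincreasing weights of the positions. For asymmetric costs, good ratios are known for particular weights:

- constant weights, by Svensson, Tarnawski and Végh (2020);
- linearly decreasing weights, by Friggstad, Salavatipour and Svitkina (2013);
- weights 1 and 0, by Bateni and Chuzhoy (2013).

We know of no earlier approximation scheme for the DTSP, and of no polylogarithmic ratio for asymmetric costs with geometric weights.

If $\beta$ is fixed and the costs are positive and within a polynomial factor of each other, only $O(\log(N/\epsilon))$ arcs of a tour on $N$ vertices matter. The color coding method of Alon, Yuster and Zwick (1995) then finds them. In general the tour cannot be truncated. Costs may vanish or grow as fast as the weights decay, and a vertex missed early can multiply the later costs by $1/\beta$. With asymmetric costs there may be no cheap way back to that vertex.

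Let $H=(1-\beta)^{-1}$. For nonnegative, possibly asymmetric costs with the triangle inequality, we show the following.

(i) A tour within a factor $1+\epsilon$ of the optimum can be found in time $N^{O(H\log 2H)}\epsilon^{-O(H)}$, times a polynomial in the input length. For fixed $\beta$ this is a Fully Polynomial-Time Approximation Scheme (FPTAS).

(ii) Exact optimization is NP-hard for every fixed rational $\beta\in\,]0,1[$. For $\beta\ge1/2$, the Exponential Time Hypothesis (ETH) requires the exponent of $1/\epsilon$ to be of order at least $H$.

(iii) The problem with arbitrary nonincreasing nonnegative weights is, up to a factor 18, no harder to approximate than the directed $k$-stroll problem.

In all our algorithms the past of a tour is summarized by a stack of vertex sets with counts. The stack resembles the one in Gabow's (2000) algorithm for strong components. We also use several known tools: optimization over pushdown systems, color coding, geometric phases as in Blum et al. (1994), and dynamic programming over distance cuts as in Blum et al. (2007). The main new step is Lemma 4.2, which locates the places where an optimal tour can return to its distant past.

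Section 2 contains the definitions. Section 3 constructs a polynomial scheme, which Section 4 uses to construct the FPTAS. Section 5 treats arbitrary weights, and Section 6 gives the lower bounds.

**2. Discounted Tours and Stack Machines.** Let $I=\{1,\dots,N\}$, $N\ge2$. The costs $c(i,j)$ are nonnegative rationals with $c(i,i)=0$ and $c(i,k)\le c(i,j)+c(j,k)$. For a sequence $w=(w_0,\dots,w_{N-1})$ of vertices with $w_0=1$, we put $w_N=1$ and
$$V(w)=\sum_{n=0}^{N-1}\gamma_n\,c(w_n,w_{n+1}),\qquad \gamma_0\ge\gamma_1\ge\dots\ge\gamma_{N-1}\ge0. \tag{2.1}$$
The sequence is a *tour* if $w_0,\dots,w_{N-1}$ are distinct. Except in Section 5, $\gamma_n=\beta^n$ with a rational $\beta\in\,]0,1[$. We assume $0<\epsilon\le1$, and we omit from running times a factor polynomial in the input length.

For the analysis we fix an optimal tour $v$ and write
$$V^*=V(v),\qquad c_n=c(v_n,v_{n+1}),\qquad \ell_n=c_0+\dots+c_{n-1}.$$
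Define the balls $B^+(x,r)=\{i:c(x,i)\le r\}$ and $B^-(x,r)=\{i:c(i,x)\le r\}$. Let $D_n=B^-(v_n,\ell_n)$ and $D_{-1}=\emptyset$. The triangle inequality gives
$$v_m\in D_m\subseteq D_n,\qquad 0\le m\le n. \tag{2.2}$$
Let $\mathcal Z$ be the family of sets $(B\setminus B')\cap B''$, where each of $B,B',B''$ is a ball or is empty. It has $O(N^6)$ members and contains all balls and their differences. We write $\operatorname{diam}Z=\max_{i,j\in Z}c(i,j)$.

In a walk that starts at 1, we *charge* $\gamma_{s-1}c(i,j)$ for an arc $(i,j)$, where $s$ is the number of distinct vertices visited when the arc begins.

**Lemma 2.1.** *Suppose that a walk starts and ends at 1 and visits all vertices. Then the tour that lists the vertices in the order of first visits costs at most the charge of the walk.*

**Proof.** Let $u$ be this tour. The part of the walk from the first visit to $u_n$ to the first visit to $u_{n+1}$, or to the end if $n=N-1$, is charged at rate $\gamma_n$. Its length is at least $c(u_n,u_{n+1})$. ■

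A *stack machine* has finitely many states, stack symbols, and moves. A move is applicable for a given state and top symbol, and it has a nonnegative rational price. It changes the state and either pushes a symbol, pops a symbol, or leaves the stack unchanged. A run starts in a given state with a bottom symbol that is never popped. It is *accepting* if it ends in a designated final state. The next lemma is standard; see Reps et al. (2005).

**Lemma 2.2.** *A cheapest accepting run with at most $T$ moves can be found in time polynomial in $T$ and in the size of the machine.*

**Proof.** Let $F_s(q,Z,q')$ be the least price of $s$ moves that lead from state $q$ with top symbol $Z$ to state $q'$ with the same stack, without popping this $Z$. Such a sequence begins either with a move that leaves the stack unchanged, or with a push, a shorter sequence of the same kind, and the matching pop. This expresses $F_s$ through $F_0,\dots,F_{s-1}$. Every run consists of such sequences and unmatched pushes. It remains to find a shortest path on the triples (number of moves, state, top symbol). ■

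**3. A Polynomial Approximation Scheme.** In this section $L$ is the least integer with $4H^3\beta^L\le\epsilon$. Thus $1\le L=O(H\log(2H/\epsilon))$.

We describe a machine that generates a sequence $w$, possibly with repetitions, in stages $n=0,\dots,N-1$. At stage $n$ its state holds the *window* $w_n,\dots,w_{\min(n+L,N-1)}$, whose vertices must be distinct. The symbols are triples $(D,Z,s)$ with $D,Z\in\mathcal Z$ and $0\le s\le N$. The bottom symbol is $(\emptyset,\emptyset,0)$. Stage $n$ has four steps.

1. Choose $D,Z_n\in\mathcal Z$ with $w_n\in Z_n\subseteq D$.
2. Pop any number of symbols. Each popped symbol $(D',Z',s')$ must satisfy $Z'\subseteq Z_n$, and the window must have at most $|Z'|-s'$ vertices in $Z'$.
3. Check that the first component of the top symbol is contained in $D\setminus Z_n$. Push $(D,Z_n,s)$, where $s$ is one plus the sum of the popped counts.
4. Pay $\beta^nc(w_n,w_{n+1})+2H\beta^{L+n}\operatorname{diam}Z_n$ and advance the window.

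A run is accepting if it completes all stages. The machine has size $N^{O(L)}$, and its runs have $O(N)$ moves.

**Lemma 3.1.** *From an accepting run one can construct a tour whose cost is at most the price of the run.*

**Proof.** Say that a pushed symbol represents its own stage and all stages represented by the symbols just popped. Its second component contains $Z_t$ for each stage $t$ that it represents. The first components increase up the stack. So at stage $n$ the popped sets lie in $Z_n$, while by step 3 the remaining sets miss $Z_n$. Hence
$$m<n\quad\Longrightarrow\quad Z_m\subseteq Z_n\ \text{ or }\ Z_m\cap Z_n=\emptyset, \tag{3.1}$$
and the count pushed at stage $m$ equals $|\{t\le m:w_t\in Z_m\}|$.

Call $n$ *deep* if $w_n\in Z_m$ for some $m<n-L$, and let $m=m(n)$ be the largest such index. Since $Z_m$ meets $Z_n$, the symbol of stage $m$ is popped at some stage $p\le n$. Then $w_n\in Z_p$, so $p\ge n-L$ by the maximality of $m$. No $w_t$ with $m<t<p$ lies in $Z_m$, and the window at stage $p$ contains $w_p,\dots,w_n$. Step 2 therefore gives
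$$|\{t\le n:w_t\in Z_{m(n)}\}|\le|Z_{m(n)}|. \tag{3.2}$$

We define $u_0,u_1,\dots$ in turn. If $n$ is not deep, let $u_n=w_n$. If $n$ is deep, let $u_n$ be any unused vertex of $Z_{m(n)}$. We check that this defines a tour.

Let $n$ not be deep, and suppose that $w_n=u_t$ with $t<n$. If $t$ is deep, then $w_n\in Z_{m(t)}$. Otherwise $w_n=w_t\in Z_t$, and $t<n-L$ because windows have distinct vertices. In both cases $n$ is deep, a contradiction.

Let $n$ be deep and $m=m(n)$. We claim that $t<n$ and $u_t\in Z_m$ imply $w_t\in Z_m$. This is clear unless $t$ is deep. In that case $Z_{m(t)}$ meets $Z_m$. By (3.1) and the maximality of $m$, we have $m(t)\le m$ and $w_t\in Z_{m(t)}\subseteq Z_m$. The claim and (3.2) show that $Z_m$ has an unused vertex.

Replacing $w_n$ with $u_n$ adds at most $2\beta^{n-1}\operatorname{diam}Z_{m(n)}$ to the cost. Since $n-1\ge m(n)+L$, these terms sum to at most $2H\beta^L\sum_m\beta^m\operatorname{diam}Z_m$. ■

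**Lemma 3.2.** *There is an accepting run of price at most $(1+4H^3\beta^L)V^*$.*

**Proof.** Take $w=v$, and take $D=D_n$ at stage $n$. Pop the symbols whose first component contains $v_n$. By (2.2) they are on top. Let the remaining top symbol come from stage $a-1$, with $a=0$ for the bottom symbol. Write $a(n)=a$ and set
$$Z_n=(D_n\setminus D_{a-1})\cap B^+(v_a,\ell_n-\ell_a).$$
The requirements of steps 1 and 3 hold. A popped symbol of stage $m$ satisfies $a\le a(m)\le m<n$, so $Z_m\subseteq Z_n$ by (2.2) and the triangle inequality. The counting test in step 2 holds because the vertices of $v$ are distinct.

If nothing is popped, then $a(n)=n$. Otherwise the lowest popped symbol comes from a stage $m$ with $a(m)=a(n)$ and $v_n\in D_m$. Then $c(v_n,v_{a(n)})\le\ell_m+c(v_m,v_{a(m)})$. By induction, $c(v_n,v_{a(n)})\le\sum_{t<n}\ell_t$. Going through $v_n$ and $v_{a(n)}$, we obtain $\operatorname{diam}Z_n\le2\sum_{t\le n}\ell_t$. Therefore
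$$\sum_n\beta^n\operatorname{diam}Z_n\le2H\sum_{t<N}\beta^t\ell_t\le2H^2V^*.\qquad■$$

Both proofs remain valid if the arc that returns to vertex 1 is not charged. Lemmas 2.2, 3.1, and 3.2 give the following theorem.

**Theorem 3.3.** *Under the triangle inequality, a tour of cost at most $(1+\epsilon)V^*$ can be found in time $N^{O(H\log(2H/\epsilon))}$. The same is true for Hamiltonian paths with a given first vertex and a free last vertex.*

**4. A Fully Polynomial Approximation Scheme.** The machine of Section 3 is large because it remembers the window. Color coding could replace the vertices of the window with colors if they had to avoid only $O(L)$ other vertices, but they have to avoid the whole past. We use the optimality of $v$ to remove this difficulty.

By Theorem 3.3 we compute a tour of cost $U$ with $V^*\le U\le2V^*$. We may assume that $U>0$. In this section $L$ is the least integer with $4N^3\beta^L\le\epsilon$. Then $\beta^L\le1/5$ and $2^L=(N/\epsilon)^{O(H)}$.

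Position $n$ belongs to *epoch* $g(n)=\lfloor n/L\rfloor$. For $g\ge0$, let $G_g$ be the digraph of arcs of cost at most
$$R_g=U\beta^{1-(g+1)L}.$$
Let $G_{-1}$ and $G_{-2}$ have no arcs. A *$g$-atom* is a strong component of $G_g$, and $[i]_g$ is the $g$-atom of vertex $i$. For $g\le g'$, every $g$-atom lies in a $g'$-atom.

A sequence $w$ is *admissible* if $(w_n,w_{n+1})$ is an arc of $G_{g(n)}$ for all $n\le N-2$. The tour $v$ is admissible because $\beta^nc_n\le U$. We say that position $n$ lies in a set if $w_n$ does.

The following terms refer to a given epoch $g$.

- A *cell* is a $(g-2)$-atom. We write $x\preceq y$ if $y$ is reachable from $x$ in $G_{g-2}$. For sets, this means that the relation holds for all their members. It partially orders the cells.
- A *chain* is a totally ordered set of cells, which we identify with its union.
- Position $t$ is *old* if $t<(g-1)L$. We denote by $o(S)$ the number of old positions in a set $S$.

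For each pair of cells $A\preceq A'$ we compute two *listed* chains by longest paths in an acyclic graph. The first has the most vertices among the chains that begin with $A$ and end with $A'$. The second has the most cells among the chains that lie between $A$ and $A'$ and are disjoint from the first.

An *escape* for an epoch $g\ge2$ consists of a position $n_g$ of this epoch, a $g$-atom $E_g$, and a listed chain $K_g$ such that:

(E1) $w_{n_g}\in E_g$, $K_g\subseteq E_g$, and $w_{n_g}\preceq K_g$;

(E2) $|K_g|-o(K_g)\ge3L$;

(E3) at most $|E_g|$ positions of epochs $0,\dots,g+1$ lie in $E_g$.

The positions $n\ge n_g$ of epoch $g$ that lie in $E_g$ are called *exempt*. An admissible sequence with at most one escape per epoch is *safe* if, for every nonexempt position $n$, the cell $A=[w_n]_{g(n)-2}$ holds at most $|A|$ positions of epochs $0,\dots,g(n)$.

**Lemma 4.1.** *From a safe sequence $w$ one can construct a tour of cost at most $V(w)+2N^3U\beta^L$.*

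**Proof.** Let $S_n=E_{g(n)}$ if $n$ is exempt, and $S_n=[w_n]_{g(n)-2}$ otherwise. Any two of these sets are nested or disjoint. We first prove that for every $n$,
$$\text{each maximal set }S\text{ among }S_0,\dots,S_n\text{ holds at most }|S|\text{ of the positions }0,\dots,n. \tag{4.1}$$
Let $t\le n$ be the last position in $S$, and let $S=S_{t'}$ with $t'\le t$. If $t$ is exempt, then $S=S_t$ and (E3) applies. If $t'$ is exempt and $g(t)\le g(t')+1$, then (E3) applies again. In the remaining cases $t$ is not exempt and $S$ is an $h$-atom with $h\le g(t)-2$. Then $S=S_t$, and safety applies. This proves (4.1).

We build a walk that follows $w$ and has visited all of $S_n$ before it leaves $w_n$ for $w_{n+1}$. By (4.1) it has then seen at least $n+1$ vertices. So it visits all vertices, and the arcs of $w$ are charged at most $V(w)$.

Let $n$ belong to epoch $g$. If $g\le1$, then $S_n=\{w_n\}$ and nothing is added. If $g\ge2$ and $n$ is not exempt, the walk goes around $S_n$ and returns to $w_n$. This takes at most $N$ arcs of length at most $NR_{g-2}$. At least $gL$ vertices have been visited, so each arc is charged at most $\beta^{gL-1}NR_{g-2}=NU\beta^L$.

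At position $n_g$ the walk first visits $K_g$ in the order of its cells, with the same bounds. Each $S_t$ with $t$ old lies inside $K_g$ or misses it. By (4.1), at least $(g-1)L-o(K_g)$ vertices outside $K_g$ were visited earlier. By (E2), the walk has now seen at least $(g+2)L$ vertices. It then visits all of $E_g$ and ends at $w_{n_g}$. This takes at most $N$ arcs, each charged at most $\beta^{(g+2)L-1}NR_g=NU\beta^L$. Later exempt positions need no additional arcs.

At most $2N^2$ arcs have been added, and Lemma 2.1 completes the proof. ■

Now take $w=v$. For an epoch $g\ge2$, let $b=(g-1)L-1$ be the last old position. Call a position $n$ of this epoch *rich* if some listed chain $K$ satisfies
$$v_n\preceq K\preceq v_b,\qquad |K|-o(K)\ge3L. \tag{4.2}$$
Epochs 0 and 1 have no rich positions. The tour leads from $v_b$ to $v_n$ in $G_g$, so (4.2) puts $v_n$ and $K$ in $[v_b]_g$. Thus the first rich position defines an escape with $E_g=[v_b]_g$, and all rich positions of the epoch become exempt. Condition (E3) holds because $v$ is a tour. For the other positions we have the following lemma.

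**Lemma 4.2.** *For each epoch $g$ one can compute, in time $2^{O(L)}N^{O(H\log2H)}$, a list of $2^{O(L)}N^{O(1)}$ sets of cells with the following property. For $w=v$, some set $\mathcal A$ in the list contains the cells of all nonrich positions of epoch $g$, and at most $6L$ cells of $\mathcal A$ hold old positions.*

**Proof.** For $g\le1$, take the set of all cells. Let $g\ge2$. The old part of $v$ is a walk in $G_{g-2}$, so it passes through a chain of cells in increasing order. If no nonrich position $n$ satisfies $v_n\preceq v_b$, take all cells $A$ with $A\not\preceq v_b$. There are $N$ possibilities for this set. Otherwise, let $a\le b$ be the least index such that $v_n\preceq v_a$ for some nonrich $n$. Then $a$ is the first position in its cell.

*Step 1: a reference chain.* Let $K$ and $K'$ be the two listed chains for the cells of $v_a$ and $v_b$. Let $A_1\prec\dots\prec A_m$ be the cells of $K$. Both chains are reachable from a nonrich position, so
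$$|K|-o(K)<3L,\qquad |K'|-o(K')<3L.$$
All old positions in these chains belong to $[a,b]$. The maximality of $K$ gives $b-a+1\le|K|$. Hence fewer than $3L$ positions of $[a,b]$ lie outside $K$, and $|K'|<6L$.

Call an index $k$ *deficient* if $o(A_k)<|A_k|$. There are fewer than $3L$ such indices. A *gap* is a maximal interval of deficient indices. A gap is *used* if one of its cells holds a position of epoch $g$. Every cell of $K$ that holds such a position belongs to a used gap. We shall find a set of $O(L)$ indices, called *anchors*, that meets every used gap. We declare 1 and $m$ to be anchors. It remains to consider used gaps $[i,j]$ with $1<i\le j<m$.

*Step 2: gaps in which the tour leaves $K$.* For a cell $B$ outside $K$ with $A_1\prec B\prec A_m$, let $J_B$ be the set of indices $k$ such that $A_k$ and $B$ are incomparable. This is an interval. It is nonempty, since otherwise $B$ could be added to $K$.

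In an ordered family of disjoint intervals $J_B$, the cells that correspond to every second interval form a chain. Since $|K'|<6L$, the family has at most $12L$ members. The greedy algorithm for intervals therefore finds at most $12L$ indices that meet every $J_B$. We declare them to be anchors. If the tour visits a cell $B$ outside $K$ between $A_{i-1}$ and $A_{j+1}$, then $J_B\subseteq[i,j]$, and the gap contains an anchor.

*Step 3: the remaining gaps are expensive to fill.* For $k<m$, consider the paths that visit all of $A_k$ and then all of $A_{k+1}$, each vertex once. We compute such a path $\omega_k$ whose discounted cost $\kappa_k$ is at most twice the minimum. To do so, add a large constant to the costs of the arcs from $A_{k+1}$ to $A_k$, which preserves the triangle inequality on $A_k\cup A_{k+1}$. Then apply Theorem 3.3 with $\epsilon=1$ to each first vertex in $A_k$. Put
$$s_k=|A_1|+\dots+|A_{k-1}|,\qquad \mu_k=\beta^{a+s_k}\kappa_k.$$

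If the old part of $v$ visits $A_k$, write its first position there as $a+s_k-\delta_k$. Then $\delta_1=0$ and $\delta_k<3L$. The numbers $\delta_k$ are nondecreasing, since otherwise a part of $K$ could be replaced with a larger chain of cells visited by $v$.

Call $k<m$ *full* if neither $k$ nor $k+1$ is deficient. By the maximality of $K$, the tour then visits $A_k$ and $A_{k+1}$ consecutively. It pays at least $\beta^{-\delta_k}\mu_k/2$ on this stretch. An arc belongs to at most two such stretches, so
$$\sum_{k\text{ full}}\mu_k\le4U. \tag{4.3}$$

Let $[i,j]$ be a used gap in which the tour stays in $K$. Let $d\ge j-i+1$ be the number of vertices of $A_i\cup\dots\cup A_j$ that are not visited at old positions. Put $\delta=\delta_{i-1}$, so that $\delta_{j+1}=\delta+d<3L$. Let $y$ be the first position in $A_{j+1}$, and let $z$ be the first position after $b$ in $A_i\cup\dots\cup A_j$. Since the gap is used, $z<(g+1)L$.

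Between positions $y$ and $z$ the tour uses an arc outside $G_{g-2}$. By admissibility this arc begins after position $b$. Its discounted cost is at least $\beta^{(g+1)L-1}R_{g-2}=U\beta^{2L}$. Adding the stretches of the full indices $k>j$, we get
$$\sum_{n=y}^{z-1}\beta^nc_n\ \ge\ \frac{\beta^{-\delta-d}}4\Big(U\beta^{5L}+\sum_{k>j,\ k\text{ full}}\mu_k\Big). \tag{4.4}$$

Now modify $v$ as follows. After its last vertex in $A_{i-1}$, follow $\omega_k$ from the current vertex to its end, for $k=i-1,\dots,j-1$. Then follow $\omega_j$ from the current vertex to $v_y$, and continue along $v$.

When the walk joins $\omega_k$, it has visited all of $A_k$ and at least $a+s_k-\delta$ vertices outside $A_k\cup A_{k+1}$. Its part on $\omega_k$ is therefore charged at most $\beta^{-\delta}\mu_k$. On the arcs of $v$ with indices $y,\dots,z-1$, the walk has seen at least $d$ more vertices than $v$ has. On later arcs it has seen at least as many as $v$. By Lemma 2.1 and the optimality of $v$,
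$$\beta^{-\delta}\sum_{k=i-1}^{j}\mu_k\ \ge\ (1-\beta^d)\sum_{n=y}^{z-1}\beta^nc_n. \tag{4.5}$$

The sum on the left has at most $2d$ terms, and $\beta^{-d}-1\ge d(\beta^{-1}-1)$. No index in $[i,j]$ is full. Put $\theta=(\beta^{-1}-1)/8$. By (4.4) and (4.5), some $k\in[i-1,j]$ satisfies
$$\mu_k\ \ge\ \theta\Big(U\beta^{5L}+\sum_{k'>k,\ k'\text{ full}}\mu_{k'}\Big). \tag{4.6}$$

*Step 4: locating these gaps.* Set $\Sigma=U\beta^{5L}$ and scan $k=m-1,\dots,1$. Mark $k$ if $\mu_k\ge\theta\Sigma$. For each marked $k$, guess whether it is full, and if so add $\mu_k$ to $\Sigma$.

With correct guesses, every $k$ that satisfies (4.6) is marked. Each marked full index multiplies $\Sigma$ by at least $1+\theta\ge\beta^{-1/8}$. By (4.3), we always have $\Sigma\le5U\le U\beta^{-L}$. So at most $48L$ full indices are marked. Fewer than $6L$ indices are not full, so at most $54L$ guesses are made. For each marked $k$, we declare $k$ and $k+1$ to be anchors. Every used gap now contains an anchor.

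*Step 5: the list.* Let $J$ be the union of the used gaps. Given the $O(L)$ anchors, we specify $J$ by choosing one anchor in each used gap and its distances to the two ends of the gap. These distances sum to less than $3L$, so there are $2^{O(L)}$ possibilities.

Let $\mathcal A$ consist of all cells except the $A_k$ with $k\notin J$ and, if $a>0$, the cells $A\preceq v_{a-1}$. By the choice of $a$ and $J$, it contains the cells of all nonrich positions. Its cells that hold old positions include fewer than $3L$ cells in $K$ and fewer than $3L$ cells outside $K$.

The algorithm enumerates $a$, $v_{a-1}$, $v_a$, $v_b$, the guesses, and the description of $J$. It discards the choices that exceed the bounds above. ■

We use the following result of Naor, Schulman and Srinivasan (1995). In time $2^{O(k)}N^{O(1)}$ one can construct $2^{O(k)}\log N$ colorings of an $N$-element set with $k$ colors, such that every subset of at most $k$ elements receives distinct colors in one of them.

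**Theorem 4.3.** *For nonnegative, possibly asymmetric costs with the triangle inequality, a tour of cost at most $(1+\epsilon)V^*$ can be found deterministically in time $N^{O(H\log2H)}\epsilon^{-O(H)}$. In particular, the DTSP with such costs has an FPTAS for every fixed rational $\beta\in\,]0,1[$.*

**Proof.** We construct a stack machine that generates an admissible sequence $w$ at price $V(w)$. It will accept $v$, and it will accept only safe sequences.

At position $n$, the machine pops all symbols above the bottom whose sets lie in $Z_n=[w_n]_{g(n)}$. It then pushes $(Z_n,g(n),s)$, where $s$ is one plus the sum of the popped counts. The symbols on the stack thus divide the past positions into consecutive intervals. Since $w_0,\dots,w_n$ is a walk in $G_{g(n)}$, its positions in $Z_n$ form a final segment. So the symbols to be popped are on top, and $s$ is the number of these positions.

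Fix an epoch $g$, and call a symbol old if it is on the stack at the end of epoch $g-2$. From then on, old symbols are recognized by their second component. Each of them lies in one cell. The old symbols in a cell $A$ are adjacent, and their counts sum to $o(A)$. They are popped together, at the first later position $n$ with $A\subseteq Z_n$. With one running sum, the machine learns $o(A)$ at that moment.

At the beginning of epoch $\max(g-1,0)$, the machine guesses the following data for epoch $g$:

- a set $\mathcal A$ from the list of Lemma 4.2;
- a coloring $\chi$ of the cells with $8L$ colors, from the family above;
- nonnegative integers $q_1,\dots,q_{8L}$ with sum at most $2L$;
- either a triple $(n_g,E_g,K_g)$ or the absence of an escape.

It performs four tests.

(a) Every nonexempt position of epoch $g$ lies in a cell of $\mathcal A$.

(b) For each color $j$, at most $q_j$ positions of epochs $g-1$ and $g$ lie in cells of $\mathcal A$ of color $j$.

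(c) If a position of these two epochs lies in $A\in\mathcal A$, then $q_{\chi(A)}\le|A|$. If the old symbols of $A\in\mathcal A$ are popped during these two epochs, then $o(A)+q_{\chi(A)}\le|A|$.

(d) The escape, if there is one, satisfies (E1 – E3).

For (E2), the machine adds up $o(A)$ over the popped cells of $K_g$. By (E1), all old symbols in $K_g$ have been popped by position $n_g$. For (E3), it starts a counter with the count pushed at position $n_g$ and keeps it through epoch $g+1$.

Data for at most three epochs are stored at a time, and the counters in (b) sum to at most $2L$. The machine therefore has size $2^{O(L)}N^{O(1)}$, and its runs have $O(N)$ moves.

Suppose that the tests are passed and that a nonexempt position of epoch $g$ lies in a cell $A$. Then $A\in\mathcal A$, and its old symbols, if any, have been popped. By (b) and (c), the cell holds at most $o(A)+q_{\chi(A)}\le|A|$ positions of epochs $0,\dots,g$. Hence $w$ is safe.

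For $w=v$, use the escapes defined by the first rich positions and the sets $\mathcal A$ of Lemma 4.2. At most $8L$ cells of $\mathcal A$ hold positions of epochs $0,\dots,g$. Choose $\chi$ injective on these cells. For each of them, let $q_{\chi(A)}$ be its number of positions of epochs $g-1$ and $g$. Let the other $q_j$ be zero. All tests are passed, because the vertices of $v$ are distinct.

By Lemmas 2.2 and 4.1, we obtain a tour of cost at most $V^*+2N^3U\beta^L\le(1+\epsilon)V^*$. The running time is $2^{O(L)}N^{O(H\log2H)}$. ■

**5. Arbitrary Discount Factors and Strolls.** In this section the weights in (2.1) are arbitrary nonincreasing nonnegative rationals, given in the input. The directed *$k$-stroll problem* asks for a shortest walk between two given vertices that visits at least $k$ distinct vertices. Suppose that a polynomial algorithm approximates it within a factor $\rho\ge1$ on instances with at most $N$ vertices. Bateni and Chuzhoy (2013) gave such an algorithm with $\rho$ polylogarithmic in $N$.

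Define $0=t_0<\dots<t_m=N-1$ as follows. Let $t_{k+1}$ be the least $t>t_k$ with $\gamma_t<\gamma_{t_k}/3$, or $N-1$ if there is no such $t$. For $k<m$, put
$$\alpha_k=\gamma_{t_k},\qquad y_k=v_{t_k},\qquad \Lambda_k=\ell_{t_{k+1}}.$$
Let $V'$ be the cost of $v$ without its last arc. We have $\sum_{k>j}\alpha_k\le\alpha_j/2$, and $\alpha_j\le3\gamma_n$ for $t_j\le n<t_{j+1}$. Hence
$$\sum_k\alpha_k\Lambda_k\le\tfrac92V'. \tag{5.1}$$

**Lemma 5.1.** *There are integers $0\le e_k\le t_k$ and sets $Y_k\in\mathcal Z$, $k<m$, such that:*

*(i) for $n\le t_{k+1}$, we have $v_n\in Y_k$ if and only if $n<e_k$;*

*(ii) $e_j\le e_k$ implies $Y_j\subseteq Y_k$, and $e_k=0$ implies $Y_k=\emptyset$;*

*(iii) $\sum_k\alpha_kc(y_k,v_{e_k})\le3\sum_k\alpha_k\Lambda_k$.*

**Proof.** We choose radii $r_k$ and indices $e_k$ in turn. Write $f(i)=c(y_k,i)$. Let $r_k$ be the least nonnegative number outside all the intervals
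$$\begin{aligned}
&[f(v_n),\,f(v_n)+c_n[\,, &&n<t_{k+1},\\
&[f(y_j),\,f(y_j)+r_j[\,, &&j<k,\\
&[f(v_{e_j-1})-\Lambda_j,\,f(v_{e_j-1})[\,, &&j<k,\ e_j>0.
\end{aligned}$$
Let $X_k=B^+(y_k,r_k)$, let $e_k$ be the first position of $v$ in $X_k$, and let $Y_k=D_{e_k-1}\setminus X_k$. Since $y_k\in X_k$, we have $e_k\le t_k$. By the first family of intervals, $v_n\in X_k$ implies $v_{n+1}\in X_k$ for $n<t_{k+1}$. Together with (2.2), this gives (i).

Let $j<k$. If $e_k\le e_j$, then $y_j\in X_k$. The second family gives $X_j\subseteq X_k$, and so $Y_k\subseteq Y_j$. If $0<e_j\le e_k$, then $v_{e_j-1}\notin X_k$. The third family and $\ell_{e_j-1}\le\Lambda_j$ give $D_{e_j-1}\cap X_k=\emptyset$, and so $Y_j\subseteq Y_k$. If $e_j=0$, then $Y_j=\emptyset$. This proves (ii).

Finally, $r_k$ is at most the total length of the intervals, so $r_k\le\Lambda_k+\sum_{j<k}(r_j+\Lambda_j)$. Therefore
$$\sum_k\alpha_kr_k\le\sum_k\alpha_k\Lambda_k+\tfrac12\sum_j\alpha_j(r_j+\Lambda_j).$$
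Since $c(y_k,v_{e_k})\le r_k$, this implies (iii). ■

**Theorem 5.2.** *For nonnegative, possibly asymmetric costs with the triangle inequality and for any nonincreasing nonnegative weights, a tour of cost at most $\frac92(\rho+3)V^*\le18\rho V^*$ can be found in polynomial time. In particular, the DTSP with such costs has a polylogarithmic approximation when $\beta$ is part of the input.*

**Proof.** We use a stack machine that builds a walk. Its state consists of a phase $k$ and the current vertex $x$, initially $k=0$ and $x=1$. A symbol $(Y,e)$ with $Y\in\mathcal Z$ asserts that at least $e$ vertices of $Y$ have been visited. The bottom symbol is $(\emptyset,0)$.

To *collect* $s$ vertices in a set $S$, where $1\le s\le|S|$, the machine chooses $u,x'\in S$ and goes from $x$ to $u$. It then follows the approximate $s$-stroll from $u$ to $x'$ inside $S$. The price is $\alpha_k$ times the distance traveled. With $(Y,e)$ on top, there are three kinds of moves.

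1. Pop the top symbol, unless it is the bottom one.
2. Choose $Y'\supseteq Y$ in $\mathcal Z$ and $e'>e$, collect $e'-e$ vertices in $Y'\setminus Y$, and push $(Y',e')$.
3. Collect $t_{k+1}+1-e$ vertices in $I\setminus Y$, and enter phase $k+1$.

In phase $m$ the machine pays $\gamma_{N-1}c(x,1)$, returns to 1, and accepts.

By induction, all assertions on the stack are true, and in phase $k$ at least $t_k+1$ vertices have been visited. So an accepted walk visits all vertices and is charged at most its price.

We now exhibit a cheap run. At the beginning of phase $k$ it will be at $y_k$. The counts will strictly increase up the stack, and the stack will contain $(Y_j,e_j)$ for every $j\ge k$ with $e_j\le t_k$. This holds for $k=0$.

In phase $k$, pop until $(Y_k,e_k)$ is on top. Then push the distinct pairs $(Y_j,e_j)$ with $j>k$ and $e_k<e_j\le t_{k+1}$, in increasing order of $e_j$. Finish with a move of the third kind. By Lemma 5.1, consecutive symbols $(Y,e)$ and $(Y',e')$ satisfy $Y\subseteq Y'$, and $v_e,\dots,v_{e'-1}$ is a feasible stroll in $Y'\setminus Y$. Similarly, $v_e,\dots,v_{t_{k+1}}$ is feasible for the last move. We use the endpoints of these strolls. The stated conditions then hold for phase $k+1$.

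Phase $k$ has price at most $\alpha_k\big(c(y_k,v_{e_k})+\rho\Lambda_k\big)$. By (5.1) and Lemma 5.1(iii), the phases have total price at most $\frac92(\rho+3)V'$. The last arc has price $V^*-V'$. The machine has polynomial size and this run has $O(N^2)$ moves, so Lemmas 2.1 and 2.2 complete the proof. ■

**6. Lower Bounds.** ETH implies that, for some $\delta_0>0$, the existence of an HC in an undirected graph cannot be decided in time $2^{\delta_0N}N^{O(1)}$; see Impagliazzo, Paturi and Zane (2001) and Chapter 14 in Cygan et al. (2015). The usual reduction to the TSP now shows the limits of Theorem 4.3.

**Theorem 6.1.** *Fix a rational $\beta\in\,]0,1[$.*

*(i) The DTSP is NP-hard, even for symmetric costs equal to 1 or 2.*

*(ii) If ETH holds and $\beta\ge1/2$, no approximation scheme for these instances runs in time $N^{O(1)}\epsilon^{-\delta_0H/2}$, even if the degree in $N$ depends on $\beta$.*

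*(iii) Without the triangle inequality, no polynomial algorithm has a finite approximation ratio unless P = NP.*

**Proof.** Given a graph, assign cost 1 to its edges and cost 2 to the other pairs. An HC of the graph costs $\sum_{n<N}\beta^n<H$. Every other tour costs at least $\beta^{N-1}$ more. This proves (i).

A scheme with $\epsilon=\beta^{N-1}/H$ returns an HC whenever one exists. For $\beta\ge1/2$ we have $\beta^{-H}\le4$. The running time in (ii) would therefore be $2^{\delta_0N}N^{O(1)}$, contrary to ETH.

For (iii), use costs 0 and 1 instead. Then $V^*=0$ if and only if the graph has an HC. ■

If $\beta$ is part of the input, the choice $\beta=1-\epsilon/N$ puts all weights in $[1-\epsilon,1]$. By the result of Papadimitriou and Yannakakis (1993), there is then no polynomial approximation scheme unless P = NP. We do not know whether a constant ratio is possible in this case for asymmetric costs. By Theorem 5.2, it would follow from a constant ratio for the directed $k$-stroll problem.
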